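# Multiplicity of the locally upper Lipschitz KKT mapping for the Ky Fan $k$-norm matrix conic optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For optimization problems over the Ky Fan $k$-norm cone of $m\times n$ matrices, $m\le n$, Liu and Pan proved that the second-order sufficient condition and the strict Robinson's CQ make the perturbed KKT mapping locally upper Lipschitz. We determine how far from single-valued this mapping can be. For a quadratic, possibly nonconvex, objective with affine constraint mappings, and for every $k$ and $m\ge2$, the largest number of strict local minimizers into which such a point can split under arbitrarily small perturbations is $(2n/m)^{\Theta(m^2)}$. When the conic multiplier is nonzero, as in norm regularized problems, the first-order count depends on $k$. For $C^2$ data and $m\ge5$, the largest number of connected components of a value of the graphical derivative is then $\big(2^{m^2}(n/m)^{(m-k)^2}\big)^{\Theta(1)}$. All implied constants are absolute.

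**AMS Subject Classifications:** 90C31, 90C26, 49J53, 14P10

## 1 Introduction

Fix integers $1\le k\le m\le n$ and put $\mathbb X=\mathbb R\times\mathbb R^{m\times n}$. Let $\|X\|_{(k)}$ be the sum of the $k$ largest singular values of $X$. The Ky Fan $k$-norm cone and its polar are
$$K=\{(t,X):\|X\|_{(k)}\le t\},\qquad K^\circ=\{(\zeta,Y):\|Y\|_2\le-\zeta,\ \|Y\|_*\le-k\zeta\}.$$
For $C^2$ mappings $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^p$ and $G:\mathbb X\to\mathbb X$, consider the problem
$$\min_{\mathcal X\in\mathbb X}\{f(\mathcal X):\ h(\mathcal X)=0,\ G(\mathcal X)\in K\}.\tag{1}$$
An important instance is the regularized problem
$$\min_{X\in\mathbb R^{m\times n}}\ g(X)+\|X\|_{(k)},\tag{2}$$
for which $f(t,X)=g(X)+t$, $G$ is the identity and $h$ is absent.

Let $L(\mathcal X;\lambda,\mathcal Y)=f(\mathcal X)+\langle\lambda,h(\mathcal X)\rangle+\langle\mathcal Y,G(\mathcal X)\rangle$. For $\delta=(\delta_f,\delta_h,\delta_G)$, the perturbed problem
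$$\min_{\mathcal X\in\mathbb X}\{f(\mathcal X)-\langle\delta_f,\mathcal X\rangle:\ h(\mathcal X)=\delta_h,\ G(\mathcal X)\in\delta_G+K\}\tag{3}$$
has the KKT system
$$\nabla_{\mathcal X}L(\mathcal X;\lambda,\mathcal Y)=\delta_f,\qquad h(\mathcal X)=\delta_h,\qquad (G(\mathcal X)-\delta_G,\mathcal Y)\in\operatorname{gph}\mathcal N_K.\tag{4}$$
We denote its solution set by $\widetilde{\mathcal J}(\delta)$.

Let $\overline{\mathcal W}=(\overline{\mathcal X},\overline\lambda,\overline{\mathcal Y})\in\widetilde{\mathcal J}(0)$ satisfy the second-order sufficient condition (SOSC) and the strict Robinson's CQ (SRCQ). Liu and Pan [9] showed that all points of $\widetilde{\mathcal J}(\delta)$ near $\overline{\mathcal W}$ lie within $O(\|\delta\|)$ of it. This locates the perturbed KKT points but does not count them.

The purpose of this note is to count them. The answer is expressed through
$$\Lambda_s:=2^{m^2}(n/m)^{s^2}\quad(0\le s\le m),\qquad\text{so that}\quad\Lambda_m=(2n/m)^{m^2},$$
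and two absolute constants $c,C>0$.

If $f$ is quadratic and $h,G$ are affine, then $\widetilde{\mathcal J}(\delta)$ has at most $\Lambda_m^C$ connected components. Conversely, for every $k$ and $m\ge2$ we construct a nonconvex problem of this type in which a point satisfying SOSC and SRCQ splits into at least $\Lambda_m^c$ strongly regular local minimizers. So for quadratic data the theorem of [9] can be supplemented by a bound on the multiplicity, and only the constant in the exponent of that bound can be improved.

For general $C^2$ data no finite bound exists, and we count the components of the values of the graphical derivative of $\widetilde{\mathcal J}$ instead. If $\overline{\mathcal Y}\ne0$, which always holds for (2), there are at most $\Lambda_{m-k}^C$. For $m\ge5$ some instance of (2) satisfying SOSC and SRCQ has at least $\Lambda_{m-k}^c$. Thus, for fixed $m\ge5$, the nuclear norm is the only Ky Fan norm for which this first-order count is bounded independently of $n$.

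Ding, Sun and Zhang [5] extended the result of [9] to all $C^2$-cone reducible sets. They proved that perturbed KKT points exist, that SOSC and SRCQ are also necessary at a local minimizer satisfying Robinson's CQ, and that these conditions do not imply the Aubin property. Later work treats nonunique multipliers [10, 12] and convex regularized problems [14]. To our knowledge, the number of perturbed solutions has not been determined before.

The familiar special cases give much smaller counts. For a polyhedral cone, the graph of the normal cone mapping is a union of convex sets, one for each face. For quadratic problems over the vector $k$-norm cone in $\mathbb R^{1+m}$ this gives the bound $2^{O(m)}$. On a Euclidean ball, which corresponds to $m=1$, a quadratic function has at most one local nonglobal minimizer [11]. The algebraic degree of semidefinite programming [15] can be $2^{\Omega(m^2)}$ [7], but it counts complex critical points, and our lower bounds require real local minimizers.

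The lower bounds rest on the fact that the boundary of $K$ contains, to second order, the graph of matrix multiplication. We apply Strassen's degeneration of matrix multiplication [18] to this graph and obtain $\Omega(m^2)$ independent small problems inside one cone. The upper bounds combine the description of the graphical derivative in [9] with a count of components of sets defined by few quadrics, of the kind developed by Barvinok [2] and by Basu and Rizzie [3].

We use the following notation.

- $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. If $j$ exceeds the number of singular values, $\|\cdot\|_{(j)}$ means $\|\cdot\|_*$.
- $\mathbb S^d$ is the space of symmetric matrices of order $d$, and $\mathcal B(X)=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. The matrix $J\in\mathbb R^{m\times n}$ has ones in its first $k$ diagonal positions and zeros elsewhere.
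- $\mathcal T_S$ and $\mathcal N_S$ are the contingent and normal cones of $S$, and $b_0(S)$ is its number of connected components.
- A *quadratic* is a real polynomial of degree at most two. Standard facts on semialgebraic sets are taken from [4].

## 2 Preliminaries

All spaces below are finite dimensional and Euclidean.

**Definition 2.1.** Let $\mathcal S$ be a multifunction and $\overline z\in\mathcal S(\overline y)$. It is *locally upper Lipschitz* at $\overline y$ for $\overline z$, with constant $\vartheta$, if $\|z-\overline z\|\le\vartheta\|y-\overline y\|$ for all $(y,z)\in\operatorname{gph}\mathcal S$ near $(\overline y,\overline z)$. Its *graphical derivative* $D\mathcal S(\overline y|\overline z)$ is the multifunction with graph $\mathcal T_{\operatorname{gph}\mathcal S}(\overline y,\overline z)$.

We call $\mathcal W\in\widetilde{\mathcal J}(\delta)$ *strongly regular* if $\widetilde{\mathcal J}$ has a single-valued Lipschitz localization around $\delta$ for $\mathcal W$. The next lemma is [9, Proposition 3.1]; see also [5, Lemma 10].

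**Lemma 2.1.** *Let $(\overline{\mathcal Z},\overline{\mathcal Y})\in\operatorname{gph}\mathcal N_K$, with critical cone $\mathcal C=\mathcal T_K(\overline{\mathcal Z})\cap\overline{\mathcal Y}^\perp$. There is a linear mapping $\mathcal H:\mathbb X\to\mathbb X$, equal to zero if $\overline{\mathcal Z}=0$, such that*
$$(z,\eta)\in\mathcal T_{\operatorname{gph}\mathcal N_K}(\overline{\mathcal Z},\overline{\mathcal Y})\iff(z,\eta-\mathcal Hz)\in\operatorname{gph}\mathcal N_{\mathcal C}.$$

**Lemma 2.2.** *Let $\overline{\mathcal W}\in\widetilde{\mathcal J}(0)$, and let $\mathcal C,\mathcal H$ belong to the pair $(G(\overline{\mathcal X}),\overline{\mathcal Y})$. Then $(\xi,\mu,\eta)\in D\widetilde{\mathcal J}(0|\overline{\mathcal W})(\delta)$ if and only if, with $z=G'\xi-\delta_G$ and all derivatives taken at $\overline{\mathcal W}$,*
$$\nabla^2_{\mathcal X\mathcal X}L\,\xi+(h')^*\mu+(G')^*\eta=\delta_f,\qquad h'\xi=\delta_h,\qquad(z,\eta-\mathcal Hz)\in\operatorname{gph}\mathcal N_{\mathcal C}.\tag{5}$$

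**Proof.** By (4), $\operatorname{gph}\widetilde{\mathcal J}$ is the preimage of $\{0\}\times\{0\}\times\operatorname{gph}\mathcal N_K$ under the $C^1$ mapping
$$(\delta,\mathcal X,\lambda,\mathcal Y)\mapsto(\nabla_{\mathcal X}L-\delta_f,\ h-\delta_h,\ G-\delta_G,\ \mathcal Y).$$
Its derivative is surjective. Hence the contingent cone of the preimage is the preimage of the contingent cone under this derivative [17, Exercise 6.7]. Now apply Lemma 2.1. $\square$

Our examples have the form $\min\{f(\mathcal X):\mathcal X\in K\}$, with $\overline{\mathcal X}=0$ and $\overline{\mathcal Y}=-\nabla f(0)\in K^\circ$. SRCQ holds because $G$ is the identity. The sigma term vanishes at the vertex of $K$, so SOSC reads
$$\langle\xi,\nabla^2f(0)\xi\rangle>0\qquad\forall\,\xi\in(K\cap\overline{\mathcal Y}^\perp)\setminus\{0\}.\tag{6}$$

We also need a way of counting local minimizers that survives passage to limits.

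**Definition 2.2.** Let $S$ be a closed set and $q$ a quadratic. A bounded open set $U$ is a *well* of $q$ on $S$ if
$$\inf_{S\cap U}q<\inf_{S\cap\operatorname{bd}U}q,$$
where $\inf\emptyset=+\infty$. We write $\omega(S)$ for the supremum, over all $q$, of the number of pairwise disjoint wells of $q$ on $S$.

Every well contains a local minimizer of $q$ on $S$. A finite set $S$ has $\omega(S)=|S|$.

**Lemma 2.3.** *Let $S$, $S'$ and $S_\epsilon$ be closed sets.*

*(a) Let $g$ be a quadratic that is nonnegative on $S$, and let $S_0=S\cap g^{-1}(0)$. A well of $q$ on $S_0$ is a well of $q+Mg$ on $S$ for all large $M$. Hence $\omega(S_0)\le\omega(S)$.*

*(b) If $\pi$ is affine and $S\cap\pi^{-1}(B)$ is bounded for every bounded $B$, then $\omega(\pi(S))\le\omega(S)$.*

*(c) If $S_\epsilon\to S$ in the Painlevé–Kuratowski sense, then $\omega(S)\le\liminf\omega(S_\epsilon)$.*

*(d) $\omega(S\times S')\ge\omega(S)\,\omega(S')$.*

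**Proof.** (a) By compactness, the infimum of $q+Mg$ on $S\cap\operatorname{bd}U$ increases to that of $q$ on $S_0\cap\operatorname{bd}U$ as $M\to\infty$. The values on $S_0\cap U$ do not depend on $M$.

(b) The set $\pi(S)$ is closed. Let $U$ be a well of $q$ on it, and let $B$ be an open ball containing $S\cap\pi^{-1}(\operatorname{cl}U)$. Then $B\cap\pi^{-1}(U)$ is a well of $q\circ\pi$ on $S$.

(c) Inner convergence gives $\limsup\inf_{S_\epsilon\cap U}q\le\inf_{S\cap U}q$. Outer convergence and compactness give $\liminf\inf_{S_\epsilon\cap\operatorname{bd}U}q\ge\inf_{S\cap\operatorname{bd}U}q$. So each well on $S$ is eventually a well on $S_\epsilon$.

(d) The product of a well of $q$ and a well of $q'$ is a well of $(x,x')\mapsto q(x)+q'(x')$. $\square$

By (b), $\omega$ is invariant under injective affine mappings. By (a), applied to a squared distance, it does not increase when a set is intersected with an affine subspace. We call such an intersection a *section*, and use these two facts without further mention.

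## 3 Main results

Two propositions on the geometry of $K$ carry the argument. They are proved in Appendices A and B, respectively.

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ be the critical cone of a pair $(\overline{\mathcal Z},\overline{\mathcal Y})\in\operatorname{gph}\mathcal N_K$. Put $s=m$ if $\overline{\mathcal Y}=0$, and $s=m-k$ otherwise. Then every affine mapping $\Theta$ from an affine space to $\mathbb X\times\mathbb X$ satisfies*
$$b_0\big(\Theta^{-1}(\operatorname{gph}\mathcal N_{\mathcal C})\big)\le\Lambda_s^C.$$

**Proposition 3.2.** *Let $\mathbb B=\{X\in\mathbb R^{m\times n}:\|X\|_{(k)}\le1\}$ and $\mathbb F=\{X\in\mathbb B:\langle J,X\rangle=1\}$.*

*(a) If $m\ge2$, then $\omega(\mathbb B)\ge\Lambda_m^{1/162}$.*

*(b) If $m\ge5$, then $\omega(\mathbb F)\ge\Lambda_{m-k}^{1/5184}$.*

We begin with the upper bounds, which need neither SOSC nor SRCQ.

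**Theorem 3.1.** *Let $C$ be as in Proposition 3.1.*

*(a) Suppose that $f$ is quadratic and $h,G$ are affine. For every $\delta$, we have $b_0(\widetilde{\mathcal J}(\delta))\le\Lambda_m^C$, and at most $\Lambda_m^C$ stationary points of (3) are strict local minimizers.*

*(b) Suppose that $f,h,G$ are $C^2$ and $\overline{\mathcal W}\in\widetilde{\mathcal J}(0)$. Every value of $D\widetilde{\mathcal J}(0|\overline{\mathcal W})$ has at most $\Lambda_m^C$ connected components, and at most $\Lambda_{m-k}^C$ if $\overline{\mathcal Y}\ne0$.*

**Proof.** (a) The first two equations of (4) define an affine space, on which $(G(\mathcal X)-\delta_G,\mathcal Y)$ is an affine mapping. Since $K$ is the critical cone of the pair $(0,0)$, Proposition 3.1 gives the first claim.

Any two points of a component of $\widetilde{\mathcal J}(\delta)$ are joined in it by a continuous semialgebraic path, which is $C^1$ except at finitely many points. At the other points $h'\dot{\mathcal X}=0$ and $\pm G'\dot{\mathcal X}\in\mathcal T_K(G(\mathcal X)-\delta_G)$. Therefore
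$$\langle\nabla f(\mathcal X)-\delta_f,\dot{\mathcal X}\rangle=-\langle\lambda,h'\dot{\mathcal X}\rangle-\langle\mathcal Y,G'\dot{\mathcal X}\rangle=0.$$
So the primal projection of a component is a connected feasible set on which the objective is constant. If it contains a strict local minimizer, it consists of that point alone. This proves the second claim.

(b) Apply Proposition 3.1 to (5), and note that $\Lambda_{m-k}\le\Lambda_m$. $\square$

The next theorem shows that these bounds are attained, up to the constant in the exponent, at points satisfying the hypotheses of [9].

**Theorem 3.2.** *Let $c=1/5184$, and assume one of the following:*

*(i) $m\ge2$, $s=m$ and $\overline{\mathcal Y}=0$;*

*(ii) $m\ge5$, $s=m-k$ and $\overline{\mathcal Y}=(-1,J)$.*

*Then there is a quadratic $f$ such that $\overline{\mathcal W}=(0,\overline{\mathcal Y})$ is a KKT point of $\min\{f(\mathcal X):\mathcal X\in K\}$ satisfying SOSC and SRCQ. In case (ii) this problem has the form (2). Moreover, the following hold for almost every $d$ in a nonempty open subset of $\mathbb X$.*

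*(a) For all small $\varepsilon>0$, problem (3) with $(\delta_f,\delta_G)=(\varepsilon d,0)$ has at least $\Lambda_s^c$ strict local minimizers whose KKT points are strongly regular and lie within $O(\varepsilon)$ of $\overline{\mathcal W}$.*

*(b) The set $D\widetilde{\mathcal J}(0|\overline{\mathcal W})(d,0)$ has at least $\Lambda_s^c$ isolated points.*

**Proof.** In both cases $\overline{\mathcal Y}\in K^\circ$. Let $F=K\cap\overline{\mathcal Y}^\perp$. Its section at $t=1$ is $\{1\}\times\mathbb B$ in case (i) and $\{1\}\times\mathbb F$ in case (ii). By Proposition 3.2, some quadratic $q_0(X)$ has $N\ge\Lambda_s^c$ disjoint wells $V_1,\dots,V_N$ on $\mathbb B$ or $\mathbb F$, respectively. By Lemma 2.3(a), for large $M$ the sets $U_i=(0,2)\times V_i$ are wells on $F$ of
$$q(t,X)=q_0(X)+M(t-1)^2.$$
Since $\|X\|\le\sqrt m\,t$ on $K$, the part of $q$ of degree two is positive on $F\setminus\{0\}$ for large $M$. In case (ii) we replace $t$ by $\langle J,X\rangle$ in $q$. This changes neither $q$ nor its part of degree two on $F$.

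Write $q=Q-\langle d_0,\cdot\rangle+\text{const}$, where $Q$ is a quadratic form, and define
$$f(\mathcal X)=Q(\mathcal X)-\langle\overline{\mathcal Y},\mathcal X\rangle.$$
Then $(0,\overline{\mathcal Y})$ is a KKT point and (6) holds. In case (ii), $f$ equals $t$ plus a quadratic in $X$, as in (2). For all $d$ near $d_0$, the sets $U_i$ remain wells of $Q-\langle d,\cdot\rangle$ on $F$.

We next discard a null set of directions, by a genericity argument that is standard in semialgebraic optimization (cf. [6]). For $P\in\{K,F\}$, let $\Pi_P$ be the projection onto $P$ and put
$$\Phi_P(z)=\nabla Q(\Pi_P(z))+z-\Pi_P(z).$$
This mapping is Lipschitz and semialgebraic, so it is $C^1$ outside a closed semialgebraic null set. By Sard's theorem there is a semialgebraic null set $E_P$ such that $\Phi_P$ is a local diffeomorphism at every $z$ with $\Phi_P(z)\notin E_P$.

By Fubini's theorem, for almost every $d$ the set $\{\varepsilon>0:\overline{\mathcal Y}+\varepsilon d\in E_K\}$ is null. Being semialgebraic, it is then finite. Fix such a $d$ near $d_0$ with $d\notin E_F$.

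(a) After the substitution $\mathcal X=\varepsilon\xi$, the perturbed objective divided by $\varepsilon^2$ is
$$Q(\xi)-\langle d,\xi\rangle-\varepsilon^{-1}\langle\overline{\mathcal Y},\xi\rangle.$$
The function $-\langle\overline{\mathcal Y},\cdot\rangle$ is nonnegative on $K$, and its zero set there is $F$. By Lemma 2.3(a), for small $\varepsilon$ each set $\varepsilon U_i$ contains a local minimizer $\mathcal X_i$. Its multiplier is $\overline{\mathcal Y}+\varepsilon d-\nabla Q(\mathcal X_i)=\overline{\mathcal Y}+O(\varepsilon)$.

For any $\delta$, the solutions of (4) are the pairs $(\delta_G+\Pi_K(z),\,z-\Pi_K(z))$ with
$$\Phi_K(z)=\overline{\mathcal Y}+\delta_f-\nabla Q(\delta_G).$$
For small $\varepsilon>0$ we have $\overline{\mathcal Y}+\varepsilon d\notin E_K$. Hence every point of $\widetilde{\mathcal J}(\varepsilon d,0)$ is strongly regular, and in particular isolated. Every local minimizer is stationary, with a multiplier that depends continuously on it. So each $\mathcal X_i$ is an isolated local minimizer, and therefore a strict one.

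(b) By Lemma 2.2 with $\mathcal C=F$ and $\mathcal H=0$, the set in question consists of the pairs $(\Pi_F(z),z-\Pi_F(z))$ with $\Phi_F(z)=d$. They are all isolated because $d\notin E_F$. Each $U_i$ contains a local minimizer of $Q-\langle d,\cdot\rangle$ on $F$, and this minimizer is the first entry of such a pair. $\square$

**Remark 3.1.** **(a)** The splitting does not require a large upper Lipschitz constant. In case (i), division by $M$ gives the objective $t^2+Q_0(X)/M$, where $Q_0$ is a fixed quadratic form and $M$ is as large as we wish. Let $\vartheta$ be an upper Lipschitz constant for the convex problem $\min_K t^2$. Its KKT graph is a cone, so $\|\mathcal W\|\le\vartheta\|\delta\|$ on the whole graph. Absorbing $\nabla Q_0(X)/M$ into $\delta_f$ shows that our example has the constant $2\vartheta$ for large $M$.

**(b)** Liu and Pan also study the mapping $\mathcal J$ obtained by perturbing the natural residual. It is described by (4) with $\mathcal Y+\delta_G$ in place of $\mathcal Y$ in the last relation. Lemma 2.2 holds for it with $\eta+\delta_G$ in place of $\eta$ in the last relation of (5). So both theorems hold for $\mathcal J$, with the same proofs.

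**(c)** The examples are necessarily nonconvex, since a convex problem has convex KKT sets. Also, Theorem 3.1(a) fails for $C^\infty$ data. Take $m=n=1$ and $f(t,x)=t^2+\psi(x)$, where $\psi$ is flat at $0$ and has strict local minimizers accumulating there. Then (6) holds, but $\delta_f=(\varepsilon,0)$ produces infinitely many strict local minimizers. The bound $\Lambda_{m-k}^C$ concerns the graphical derivative only, and we do not claim it for $\widetilde{\mathcal J}(\delta)$ itself.

## Appendix A

The proof of Proposition 3.1 needs two lemmas. The first follows the method of [2, 3], and we prove the form that we need. It uses the two-homogeneous Bézout theorem [13]: a square polynomial system on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, whose equations have bidegrees at most $(d_i,e_i)$, has no more isolated solutions than the coefficient of $u^{n_1}v^{n_2}$ in $\prod_i(d_iu+e_iv)$.

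**Lemma 1.** *Let $V\subseteq\mathbb R^D$ be the common zero set of quadratics $g_1,\dots,g_{\alpha+\beta}$, of which the first $\alpha$ depend only on the first $D_1$ coordinates. Then*
$$b_0(V)\le5^\alpha\,2^{D_1}\,4^{\beta+1}\binom{D+\beta+1}{\beta+1}.$$

**Proof.** Let $g_0(x)=\|x\|^2-R$, where the ball $\{g_0\le0\}$ meets every component of $V$. For small $\rho_i>0$, the compact set
$$V_\rho=\{x:\ g_0(x)\le\rho_0,\ |g_i(x)|\le\rho_i\ \text{ for } i\ge1\}$$
contains $V\cap\{g_0\le0\}$ and lies in a prescribed neighborhood of it. Hence $b_0(V)\le b_0(V_\rho)$.

For an index set $I\subseteq\{0,\dots,\alpha+\beta\}$ and a choice of signs, consider the square system in $(x,\mu)$
$$g_i(x)=\pm\rho_i\quad(i\in I),\qquad\sum_{i\in I}\mu_i\nabla g_i(x)=w.\tag{7}$$
By Sard's theorem we may choose $\rho$ so that every $(\pm\rho_i)_{i\in I}$ is a regular value of $(g_i)_{i\in I}$. The first equations in (7) then define a manifold of dimension $D$ in the $(x,\mu)$-space. We choose $w$ to be a regular value of $\sum\mu_i\nabla g_i(x)$ on each of these manifolds. All real solutions of all systems (7) are now nonsingular.

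Every component of $V_\rho$ contains a local minimizer of $\langle w,\cdot\rangle$ on $V_\rho$, which yields a solution of one of these systems. It remains to count the solutions.

Suppose $I$ contains $a$ indices from $\{1,\dots,\alpha\}$ and $b$ others. Put $x$ and the multipliers of the former indices in one group of variables, and the other $b$ multipliers in a second group. Then (7) has $a+b$ equations of bidegree at most $(2,0)$, $D_1$ of bidegree at most $(2,1)$, and $D-D_1$ of bidegree at most $(1,1)$. So it has at most $2^{a+b+D_1}\binom Db$ isolated solutions. Summing over $I$ and the signs gives
$$b_0(V)\le2^{D_1}\sum_a\binom\alpha a4^a\ \sum_b\binom{\beta+1}b\binom Db4^b.$$
The binomial theorem and Vandermonde's identity finish the proof. $\square$

We say that a cone $P$ in a space $\mathbb E$ has a *lift of order $d$* if, for some subspace $\mathbb M\subseteq\mathbb E\times\mathbb S^d$,
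$$P=\{\xi:(\xi,S)\in\mathbb M\ \text{ for some }S\succeq0\}.$$
The following fact is well known (cf. [8]).

**Lemma 2.** *If $P$ has a lift of order at most $d$, then so do $P^\circ$ and every intersection of $P$ with a subspace.*

**Proof.** The claim on intersections is clear. For the polar, choose $S_0\succeq0$ of maximal rank among the matrices occurring in the lift. Its range contains the ranges of all the others. After restricting to this range, we may assume that $\mathbb M$ meets the interior of $\mathbb E\times\mathbb S^d_+$. By [16, Corollary 16.4.2],
$$\big(\mathbb M\cap(\mathbb E\times\mathbb S^d_+)\big)^\circ=\mathbb M^\perp-(\{0\}\times\mathbb S^d_+).$$
Thus $\eta\in P^\circ$ if and only if $(\eta,S)\in\mathbb M^\perp$ for some $S\succeq0$. $\square$

**The proof of Proposition 3.1.** We have $\overline{\mathcal Z}=\Pi_K(\overline{\mathcal Z}+\overline{\mathcal Y})$, and the projection onto $K$ preserves singular vectors. After an orthogonal change of coordinates we may therefore assume that
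$$\overline{\mathcal Z}=(\overline t,[\operatorname{Diag}(x)\ \ 0]),\qquad\overline{\mathcal Y}=(\overline\zeta,[\operatorname{Diag}(y)\ \ 0]).$$
Put $\mathcal N=K^\circ\cap\overline{\mathcal Z}^\perp$, so that $\mathcal C=\mathcal N^\circ\cap\overline{\mathcal Y}^\perp$.

**Step 1: only $s$ rows matter in the last $n-m$ columns.** For $j>m$, let $E_{ij}=(0,e_ie_j^T)\in\mathbb X$. There are three kinds of rows.

- If $x_i\ne0$, rotating columns $i$ and $j$ of $\overline{\mathcal Z}$ gives a curve in $K$ with velocity $x_iE_{ij}$. As $E_{ij}\perp\overline{\mathcal Y}$, we get $\pm E_{ij}\in\mathcal C$.
- If $x_i=0$ and $y_i\ne0$, the same rotation of $\overline{\mathcal Y}$ gives a curve in $\mathcal N$ with velocity $y_iE_{ij}$. For $\xi\in\mathcal C$, the function $\langle\xi,\cdot\rangle$ attains its maximum over $\mathcal N$ at $\overline{\mathcal Y}$. Hence $\langle\xi,E_{ij}\rangle=0$, and $\pm E_{ij}\in\mathcal C^\circ$.
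- Suppose that more than $s$ rows have $x_i=y_i=0$. Then $s=m-k$, $\overline\zeta<0$, and $y$ has at most $k-1$ nonzero entries. For each of these rows $\overline{\mathcal Y}\pm\overline\zeta E_{ij}\in\mathcal N$, so again $\pm E_{ij}\in\mathcal C^\circ$.

Consequently there is a set $I$ of at most $s$ rows such that each line $\mathbb RE_{ij}$ with $i\notin I$ and $j>m$ lies in $\mathcal C$ or in $\mathcal C^\circ$. Let $L_1$ and $L_2$ be the spans of the lines of these two types, and let $\mathbb X'=(L_1\oplus L_2)^\perp$. Then $\operatorname{gph}\mathcal N_{\mathcal C}=\Sigma\oplus(L_1\times L_2)$, where
$$\Sigma=\{(\xi,\eta)\in\mathbb X'\times\mathbb X':\ \xi\in\mathcal C,\ \eta\in\mathcal C^\circ,\ \langle\xi,\eta\rangle=0\}.$$
Restrict $\Theta$ to the preimage of $(\mathbb X'\oplus L_1)\times(\mathbb X'\oplus L_2)$, and compose it with the projection onto $\mathbb X'\times\mathbb X'$. Let $\mathbb A$ be the range of the resulting affine mapping. Then $\Theta^{-1}(\operatorname{gph}\mathcal N_{\mathcal C})$ is homeomorphic to the product of $\Sigma\cap\mathbb A$ and a vector space. It suffices to bound $b_0(\Sigma\cap\mathbb A)$.

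**Step 2: a lift of order $O(m)$.** Let $n_0=\min\{n,2m\}$, and let $\mathbb X_0\subseteq\mathbb X$ consist of the points whose columns beyond $n_0$ vanish. We identify it with $\mathbb R\times\mathbb R^{m\times n_0}$. By the semidefinite representation of sums of largest eigenvalues [1], a point $(t,X)\in\mathbb X_0$ lies in $K$ if and only if there are $z\in\mathbb R$ and $Z\in\mathbb S^{m+n_0}$ with
$$Z\succeq0,\qquad Z+zI_{m+n_0}\succeq\mathcal B(X),\qquad kz+\operatorname{tr}Z\le t.$$
So $K\cap\mathbb X_0$ has a lift of order at most $6m+1$.

The cones $K$, $\mathcal N$, $\mathcal C$ and their polars are invariant under orthogonal transformations of the last $n-m$ columns. These include the reflection through $\mathbb X_0$. For each such cone $P$, the set $P\cap\mathbb X_0$ is therefore the projection of $P$ onto $\mathbb X_0$, and its polar within $\mathbb X_0$ is $P^\circ\cap\mathbb X_0$. We apply Lemma 2 along the sequence $K,K^\circ,\mathcal N,\mathcal N^\circ,\mathcal C,\mathcal C^\circ$. This shows that $\mathcal C\cap\mathbb X_0$ and $\mathcal C^\circ\cap\mathbb X_0$ have lifts of order at most $6m+1$.

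**Step 3: counting.** Write $\xi\in\mathbb X'$ as $(\xi_1,W)$, where $\xi_1\in\mathbb R\times\mathbb R^{m\times m}$ and $W\in\mathbb R^{|I|\times(n-m)}$. Since $\operatorname{rank}W\le n_0-m$, there is $R\in\mathbb R^{|I|\times(n_0-m)}$ with $RR^T=WW^T$. For any such $R$ we have $W=[R\ \ 0]O$ with $O$ orthogonal. Hence $\xi\in\mathcal C$ if and only if there are $R$ and symmetric $S,T$ with
$$RR^T=WW^T,\qquad S=T^2,\qquad\big((\xi_1,[R\ \ 0]),S\big)\in\mathbb M,$$
where $\mathbb M$ is the subspace in the lift of $\mathcal C\cap\mathbb X_0$. The condition $\eta\in\mathcal C^\circ$ has a description of the same form.

Thus $\Sigma\cap\mathbb A$ is a projection of a set $V$, which is cut out of an affine space of dimension $D=O(m^2+sn)$ by two groups of quadratics:

- the two equations $S=T^2$, which give $\alpha=O(m^2)$ quadratics depending on $D_1=O(m^2)$ suitably chosen affine coordinates;
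- the two equations $RR^T=WW^T$ and the equation $\langle\xi,\eta\rangle=0$, which give at most $\beta=s^2+s+1$ quadratics.

Lemma 1 yields
$$\log b_0(\Sigma\cap\mathbb A)\le\log b_0(V)\le O(m^2)+(\beta+1)\log\frac{e(D+\beta+1)}{\beta+1}.$$
If $s=0$, the right side is $O(m^2)$. If $s\ge1$, then $s^2\le\beta+1\le4s^2$ and $D+\beta+1=O(mn)$. The last term is then at most
$$4s^2\Big(O(1)+\log\frac{m^2}{s^2}+\log\frac nm\Big)=O\Big(m^2+s^2\log\frac nm\Big).$$
In both cases the bound is $O(\log\Lambda_s)$, with an absolute constant. $\square$

## Appendix B

The proof of Proposition 3.2 reduces the sets $\mathbb B$ and $\mathbb F$ to three model sets:
$$\begin{aligned}\mathsf M(a,r,b)&=\{(A,B,AB):A\in\mathbb R^{a\times r},\ B\in\mathbb R^{r\times b}\},\\ \mathsf G(a,b)&=\{(W,WW^T):W\in\mathbb R^{a\times b}\},\\ \mathsf H(\ell)&=\{(w,u,v)\in\mathbb R^\ell\times\mathbb R\times\mathbb R:\ u=\|w\|,\ uv=1\}.\end{aligned}$$
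We first find $\mathsf G$ and $\mathsf M$ in the boundary of $\mathbb B$.

**Lemma 3.** *Let $a,r,b$ be positive integers.*

*(i) If $k<a\le m$ and $a+b\le n$, then $\omega(\mathbb B)\ge\omega(\mathsf G(a,b))$.*

*(ii) If $r<k$, $r+a\le m$ and $r+b\le n$, then $\omega(\mathbb B)\ge\omega(\mathsf M(a,r,b))$.*

**Proof.** Both parts use the following observation. Suppose that continuous functions $\phi_\epsilon$ converge to $\phi$ uniformly on bounded sets, and that $\{\phi\le0\}$ is the closure of $\{\phi<0\}$. Then $\{\phi_\epsilon\le0\}\to\{\phi\le0\}$. Below, matrices are padded with zeros to size $m\times n$, and error terms are uniform on bounded sets.

**(i)** For $W\in\mathbb R^{a\times b}$ and $Z\in\mathbb S^a$, let $X_\epsilon=[\,I_a-\frac{\epsilon^2}2Z\ \ \ \epsilon W\,]$. Then $X_\epsilon X_\epsilon^T=I_a+\epsilon^2(WW^T-Z)+O(\epsilon^4)$. Let $\lambda_1\ge\dots\ge\lambda_a$ be the eigenvalues of $WW^T-Z$. It follows that
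$$\|X_\epsilon\|_{(k)}=k+\tfrac{\epsilon^2}2(\lambda_1+\dots+\lambda_k)+O(\epsilon^4).$$
The sets $\{(W,Z):\|X_\epsilon\|_{(k)}\le k\}$ are affinely isomorphic to sections of $\mathbb B$. They converge to $S=\{\lambda_1+\dots+\lambda_k\le0\}$, because adding a positive multiple of $I_a$ to $Z$ makes this inequality strict. By Lemma 2.3(c), $\omega(\mathbb B)\ge\omega(S)$.

On $S$ we have $\lambda_a\le\dots\le\lambda_k\le0$. Hence the quadratic $\operatorname{tr}Z-\|W\|^2=-\sum_i\lambda_i$ is nonnegative on $S$. If it vanishes, then $\lambda_a=0$ because $k<a$, and so all $\lambda_i$ vanish. Its zero set in $S$ is therefore $\mathsf G(a,b)$, and Lemma 2.3(a) applies.

**(ii)** For $u\in\mathbb R$, $A\in\mathbb R^{a\times r}$, $B\in\mathbb R^{r\times b}$ and $Z\in\mathbb R^{a\times b}$, let
$$X_\epsilon=\begin{bmatrix}(1-\epsilon^2u/r)I_r&\epsilon B\\\epsilon A&\epsilon^2Z\end{bmatrix},\quad O_1=\exp\begin{bmatrix}0&\epsilon A^T\\-\epsilon A&0\end{bmatrix},\quad O_2=\exp\begin{bmatrix}0&-\epsilon B\\\epsilon B^T&0\end{bmatrix}.$$
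The matrices $O_1$ and $O_2$ are orthogonal. Expanding to second order gives
$$O_1X_\epsilon O_2=\begin{bmatrix}I_r+\epsilon^2\big(\frac12A^TA+\frac12BB^T-\frac urI_r\big)&0\\0&\epsilon^2(Z-AB)\end{bmatrix}+O(\epsilon^3).$$
With $g=u-\frac12\|A\|^2-\frac12\|B\|^2$, we obtain
$$\|X_\epsilon\|_{(k)}=r+\epsilon^2\big(\|Z-AB\|_{(k-r)}-g\big)+O(\epsilon^3).$$
As in (i), the sets $\{\|X_\epsilon\|_{(k)}\le r\}$ converge to $S=\{\|Z-AB\|_{(k-r)}\le g\}$, and $\omega(\mathbb B)\ge\omega(S)$. The quadratic $g$ is nonnegative on $S$. Its zero set there is given by $Z=AB$ and $u=\frac12\|A\|^2+\frac12\|B\|^2$. We apply Lemma 2.3(a), and then drop $u$ by Lemma 2.3(b). $\square$

The next lemma splits one large product into many independent small ones. The use of quadratic weights for this purpose is due to Strassen [18].

**Lemma 4.** *For every positive integer $\nu$,*
$$\omega\big(\mathsf M(\nu a,(2\nu-1)r,\nu b)\big)\ge\omega\big(\mathsf M(a,r,b)\big)^{\nu^2}.$$

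**Proof.** Partition $A$, $B$ and $Z=AB$ into blocks $A_{ij}\in\mathbb R^{a\times r}$, $B_{jl}\in\mathbb R^{r\times b}$ and $Z_{il}\in\mathbb R^{a\times b}$, where $1\le i,l\le\nu$ and $2\le j\le2\nu$. Introduce new coordinates by
$$A_{i,i+l}=\epsilon^{(i-l)^2}A^{il},\qquad B_{i+l,l}=\epsilon^{(i-l)^2}B^{il},\qquad Z_{il}=\epsilon^{2(i-l)^2}Z^{il},$$
and take the section on which all other blocks of $A$ and $B$ vanish. The term $A_{ij}B_{jl}$ of $Z_{il}$ carries $\epsilon$ to the power
$$(j-2i)^2+(j-2l)^2=2(i-l)^2+2(j-i-l)^2.$$
So this section is the graph of a mapping of the form $Z^{il}=A^{il}B^{il}+O(\epsilon^2)$. As $\epsilon\downarrow0$, it converges to the product of $\nu^2$ copies of $\mathsf M(a,r,b)$. Now use Lemma 2.3(c) and (d). $\square$

It remains to produce wells on the small model sets.

**Lemma 5.** *For every positive integer $\ell$:*

*(i) $\omega(\mathsf M(1,1,\ell))\ge\ell+1$;*

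*(ii) $\omega(\mathsf M(1,\ell,2))\ge2\ell$ and $\omega(\mathsf G(2,\ell))\ge2\ell$;*

*(iii) $\omega(\mathsf H(\ell))\ge\ell-1$.*

**Proof.** **(i)** Here $A$ is a scalar and $Z_j=AB_j$. The linear equations $B_1=A$ and $B_{j+1}=Z_j$ for $j<\ell$ give $Z_j=A^{j+1}$. The condition $\prod_{i=0}^\ell(A-i)=0$ is then one more affine equation. The resulting section has $\ell+1$ points.

**(ii)** Let $\Delta=\operatorname{Diag}(1,\dots,\ell)$. In $\mathsf M(1,\ell,2)$ take the section $A=x^T$, $B=[x\ \ \Delta x]$, $Z_{11}=1$. In $\mathsf G(2,\ell)$, with $Z=WW^T$, take $W=[x\ \ \Delta x]^T$ and $Z_{11}=1$. On both sections $\|x\|=1$ and $Z_{12}=x^T\Delta x$, so
$$\|\Delta x\|^2-Z_{12}^2=\|\Delta x-Z_{12}x\|^2.$$
The left side is a quadratic that is nonnegative on the section and vanishes exactly at the $2\ell$ points $x=\pm e_j$. Lemma 2.3(a) applies.

**(iii)** Let
$$q(w,u,v)=\sum_{j=1}^\ell10^{1-2j}\big(10^{-2j}w_j-1\big)^2-v,\qquad u_j=\tfrac12\,10^{2j}.$$
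At a point of $\mathsf H(\ell)$ with $u=u_j$, $1\le j\le\ell$, we have $w_j\le u_j$. Hence $q\ge10^{-2j}(\frac{10}4-2)>0$.

At the point with $w=(10^2,10^4,\dots,10^{2j},0,\dots,0)$ we have $10^{2j}\le u\le2\cdot10^{2j}$. Hence $u_j<u<u_{j+1}$ and $q\le10^{-2j}(\frac{10}{99}-\frac12)<0$.

So the slabs $\{u_j<u<u_{j+1}\}$ for $1\le j<\ell$, intersected with a large open ball, are disjoint wells. $\square$

**The proof of Proposition 3.2.** **(a)** Put $\nu=\lfloor m/5\rfloor$ and $\ell=\lfloor n/m\rfloor$, so that $5\nu\ell\le n$. If $m\ge5$, then $\nu\ge m/9$ and $(\ell+1)^2\ge2n/m$, which gives $(\ell+1)^{\nu^2}\ge\Lambda_m^{1/162}$. We distinguish three cases.

**Case 1: $m\ge5$ and $k<3\nu$.** Lemma 3(i) applies with $a=3\nu$ and $b=(2\nu-1)\ell$. Let $A$ be the first $\nu$ rows of $W$ and $B^T$ the last $2\nu$ rows. Then $AB$ is a block of $WW^T$. Lemmas 2.3(b), 4 and 5(ii) give
$$\omega(\mathbb B)\ge\omega\big(\mathsf M(\nu,(2\nu-1)\ell,2\nu)\big)\ge(2\ell)^{\nu^2}\ge(\ell+1)^{\nu^2}.$$

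**Case 2: $m\ge5$ and $k\ge3\nu$.** Lemma 3(ii) applies with $(a,r,b)=(\nu,2\nu-1,\nu\ell)$. Lemmas 4 and 5(i) give $\omega(\mathbb B)\ge(\ell+1)^{\nu^2}$.

**Case 3: $2\le m\le4$.** A segment is a section of $\mathbb B$, so $\omega(\mathbb B)\ge2$. If $k\ge2$, then $\omega(\mathbb B)\ge\omega(\mathsf M(1,1,n-1))\ge n$. If $k=1$ and $n\ge3$, then $\omega(\mathbb B)\ge\omega(\mathsf G(2,n-2))\ge n-1$. In every event $\omega(\mathbb B)\ge\sqrt n\ge\Lambda_m^{1/162}$.

**(b)** Put $s=m-k$. Let $X=\operatorname{diag}(A,W)$ with $A\in\mathbb S^k$ and $W\in\mathbb R^{s\times(n-k)}$, where we read $\|W\|_2=0$ if $s=0$. We have $\|X\|_{(k)}\ge\|A\|_*\ge\operatorname{tr}A=\langle J,X\rangle$, with equality throughout exactly when $A\succeq\|W\|_2I_k$. Thus, for every $T>0$, the set
$$\mathbb F_T=\{(A,W):\ A\succeq\|W\|_2I_k,\ \operatorname{tr}A=T\}$$
is a scaled section of $\mathbb F$.

Two spectral norm balls are sections of $\mathbb F_k$:

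- taking $A=I_k$ gives the ball of size $s\times(n-k)$;
- taking $W=0$ and $A=I_k+\operatorname{diag}(\mathcal B(V),0)$ gives the ball of size $\lfloor k/2\rfloor\times\lfloor k/2\rfloor$.

Let $j=\max\{s,\lfloor k/2\rfloor\}$. Since $5\le m\le3j+1$, we have $j\ge2$ and $j\ge m/4$. Part (a), applied to the ball with $j$ rows, yields
$$\omega(\mathbb F)\ge2^{j^2/162}\ge2^{m^2/2592}.\tag{8}$$

We claim that also
$$\omega(\mathbb F)\ge(n/m)^{s^2/162}.\tag{9}$$
This is trivial for $s=0$. For $s\ge2$ it follows from part (a) for the first ball, because $(n-k)/s\ge n/m$.

Let $s=1$, so that $k\ge4$ and $W=w^T$ with $w\in\mathbb R^{n-m+1}$. Take the section of $\mathbb F_T$ given by
$$A=\operatorname{diag}\left(u,\ \begin{bmatrix}2u&1\\1&u+v\end{bmatrix},\ \frac{T-4u-v}{k-3}\,I_{k-3}\right).$$
On it $u\ge\|w\|$, so the quadratic $u^2-\|w\|^2$ is nonnegative. On the zero set of this quadratic we have $\begin{bmatrix}u&1\\1&v\end{bmatrix}\succeq0$, so $uv-1$ is nonnegative. Two applications of Lemma 2.3(a) lead to the set
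$$\mathsf H(n-m+1)\cap\{(k+1)u+v\le T\},$$
which converges to $\mathsf H(n-m+1)$ as $T\to\infty$. By Lemmas 2.3(c) and 5(iii), $\omega(\mathbb F)\ge n-m$. Since (8) gives $\omega(\mathbb F)\ge2$, and $\max\{2,n-m\}\ge n/m$, the claim (9) follows.

Multiplying (8) and (9) gives $\omega(\mathbb F)^2\ge\Lambda_s^{1/2592}$, which completes the proof. $\square$

## References

[1] F. Alizadeh, Interior point methods in semidefinite programming with applications to combinatorial optimization, *SIAM J. Optim.* 5 (1995), 13–51.

[2] A. Barvinok, On the Betti numbers of semialgebraic sets defined by few quadratic inequalities, *Math. Z.* 225 (1997), 231–244.

[3] S. Basu and A. Rizzie, Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications, *Discrete Comput. Geom.* 59 (2018), 553–620.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

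[5] C. Ding, D. Sun and L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, *SIAM J. Optim.* 27 (2017), 67–90.

[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[7] H. Fawzi and M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, *SIAM J. Appl. Algebra Geom.* 2 (2018), 126–139.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013), 248–264.

[9] Y. Liu and S. Pan, Locally upper Lipschitz of the perturbed KKT systems for the Ky Fan $k$-norm matrix conic optimization problem, arXiv:1509.00681, revised February 2016.

[10] Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, *Optimization* 68 (2019), 1131–1156.

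[11] J. M. Martínez, Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM J. Optim.* 4 (1994), 159–176.

[12] B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange multipliers in variational systems, arXiv:1808.03802.

[13] A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Appl. Math. Comput.* 24 (1987), 101–113.

[14] T. T. A. Nghia and H. N. Pham, Isolated calmness in regularized convex optimization, arXiv:2601.18038.

[15] J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122 (2010), 379–405.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[18] V. Strassen, Relative bilinear complexity and matrix multiplication, *J. Reine Angew. Math.* 375/376 (1987), 406–443.
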